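# Limitations of continuous approximation by shallow nets in three variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximation by sums of $n$ ridge functions when the net must depend continuously on the target. The targets form a ball in a reproducing kernel Hilbert space on the unit ball of $\mathbf R^d$. Its norm and the error norm are assumed to be diagonal in the orthogonal polynomials, with weights that depend only on the degree and have a monotone ratio. We show that the optimal error is determined exactly by the largest degree up to which every polynomial is a sum of $n$ ridge functions. For $d=3$, a lower bound and an explicit construction determine this degree to within two. It equals
$$\sqrt{2n}+\tfrac{2\sqrt2}{3}(2n)^{1/4}+O(1),$$
which gives the second term in a problem of Schinzel. Also for $d=3$, almost every polynomial can be represented up to a higher degree, with $0.963\ldots$ in place of $2\sqrt2/3=0.942\ldots$. Hence, in three variables and for an exponentially decaying ratio of weights, discontinuous methods beat all continuous ones by a factor of at least $\exp(cn^{1/4})$ for large $n$.

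*Keywords:* Shallow nets, ridge functions, continuous approximation, reproducing kernel Hilbert space, Waring problem

## 1. Introduction

A shallow net with $n$ neurons is a sum of $n$ ridge functions, whatever its activation function. Lower bounds for such sums therefore limit all shallow nets at once. For Sobolev classes of order $r$, Maiorov [11] found the optimal rate $n^{-r/(d-1)}$. Maiorov, Meir and Ratsaby [12] showed that the *bad* functions, those attaining this rate, are massive in a probabilistic sense. Lin [10] took up the same question for balls in reproducing kernel Hilbert spaces (RKHSs) with general eigenvalues.

The upper bounds in these papers rest on one inclusion: all polynomials of degree $t$ are sums of $O(t^{d-1})$ ridge functions with directions fixed in advance. For polynomially decaying eigenvalues, the order of $t$ determines the rate. For exponentially decaying eigenvalues, every additional degree changes the error by a constant factor. One must then know precisely how far the inclusion can be improved by adapting the directions to the target.

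We answer this question in three variables, and identify the approximation problem that it governs. If the net depends continuously on the target, then the best possible inclusion gives the exact minimax error in each of the spaces considered in [10]. For $d=3$, adapting the directions gains $\frac{2\sqrt2}{3}(2n)^{1/4}+O(1)$ degrees. This is two thirds of the gain suggested by counting parameters.

The functions responsible for this limitation are not massive. In a range of higher degrees, the polynomials in three variables that cannot be represented form a nonempty null set. Discontinuous methods can exploit this, and they achieve a better rate for exponentially decaying eigenvalues. We do not determine the optimal second term for discontinuous methods, and we do not study it for $d\ge4$.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 constructs the directions. Section 5 contains the remaining proofs.

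## 2. Main results

Let $d\ge2$, let $\mathbf B^d$ be the unit ball, and set
$$N_n:=\Big\{\sum_{i=1}^n\phi_i(\xi_i\cdot x):\ \xi_i\in\mathbf S^{d-1},\ \phi_i\in L^2([-1,1])\Big\}\subset L^2(\mathbf B^d).$$
All functions are real.

### 2.1. Spaces and approximation methods

Let $\mathcal P_t$ be the space of polynomials of degree at most $t$, and let $\Pi_t$ be the orthogonal projection of $L^2(\mathbf B^d)$ onto $\mathcal P_t$. The space $V_k:=\mathcal P_k\ominus\mathcal P_{k-1}$ has dimension
$$m_k:=\binom{k+d-1}{d-1}.$$
Write $f_k$ for the component of $f$ in $V_k$. As in [10], we consider the Hilbert spaces $\mathcal H_K$ and $\mathcal H^*$ with norms
$$\|f\|_K^2=\sum_{k\ge0}\frac{\|f_k\|_{L^2}^2}{\beta_k},\qquad \|f\|_*^2=\sum_{k\ge0}\frac{\|f_k\|_{L^2}^2}{\alpha_k}.\tag{2.1}$$
Here $(\alpha_k)$ and $(\beta_k)$ are positive nonincreasing sequences with $\beta_k\le\alpha_k$. The form (2.1) is an assumption on the kernel $K$. We also assume throughout that
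$$\lambda_k:=(\beta_k/\alpha_k)^{1/2}\quad\text{is nonincreasing}.\tag{2.2}$$
The choice $\alpha_k=1$ gives $\mathcal H^*=L^2(\mathbf B^d)$.

Let $\mathcal H_K^R$ be the closed ball of radius $R$ in $\mathcal H_K$. A *method* is a map $A:\mathcal H_K^R\to N_n\cap\mathcal H^*$, and its error is
$$\sup_{f\in\mathcal H_K^R}\|f-Af\|_*.$$
We compare the infima of this error over three classes of methods:

- $E_n^{\rm fix}$, over methods that use the same $n$ directions for all $f$;
- $E_n^{\rm cont}$, over methods that are continuous from $\mathcal H_K$ to $\mathcal H^*$;
- $E_n^{\rm free}$, over all methods.

The last quantity equals $\sup_{f\in\mathcal H_K^R}dist(f,N_n,\mathcal H^*)$. In the second class only the function $Af$ has to vary continuously. Its weights may be discontinuous and unbounded.

Finally, define
$$r_d(t):=\min\{n:\mathcal P_t\subset N_n\},\qquad t(n):=\max\{t:\mathcal P_t\subset N_n\},\qquad q(n):=\max\{q:m_q\le n\}.$$

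### 2.2. Results and remarks

The first theorem reduces continuous approximation to the representation of polynomials.

**Theorem 2.1.** *Let $d\ge2$ and $n\ge1$, and assume (2.1) and (2.2). Then*
$$E_n^{\rm fix}=R\lambda_{q(n)+1},\qquad E_n^{\rm cont}=R\lambda_{t(n)+1}.\tag{2.3}$$
*Moreover,*
$$q(n)\le t(n)\le q(n)+1+\sqrt{2q(n)+4}.\tag{2.4}$$

For instance, if $\lambda_k=(k+1)^{-r}$ with $r>0$, then
$$E_n^{\rm cont}=(1+o(1))\,R\,\big((d-1)!\,n\big)^{-r/(d-1)}.$$
For exponential decay, (2.4) leaves the order undetermined. Our main result closes this gap in three variables. Put
$$\Phi(t):=\sum_{i=0}^{t-1}\min\Big\{i+1,\binom{t-i+1}{2}\Big\},\qquad \kappa_0:=\frac{2\sqrt2}{3}=0.9428\ldots,\qquad s:=\sqrt{2n}.$$

**Theorem 2.2.** *Let $d=3$. For every $t\ge1$,*
$$\Phi(t)\le r_3(t)\le\Phi(t+2)-1.\tag{2.5}$$
*Consequently,*
$$r_3(t)=\tfrac12t^2-\kappa_0t^{3/2}+O(t),\qquad t(n)=s+\kappa_0\sqrt s+O(1).\tag{2.6}$$
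*Let $n\ge4$, and let $T$ be the largest integer with $\Phi(T)\le n$. Under (2.1) and (2.2),*
$$R\lambda_{T+1}\le E_n^{\rm cont}\le R\lambda_{T-1}.\tag{2.7}$$
*The upper bound is achieved with polynomial profiles $\phi_i$, whose coefficients and directions are real analytic functions of $\Pi_{T-2}f$.*

The next theorem shows that the obstruction behind the lower bound is exceptional. Put
$$\kappa_1:=\sqrt{4\sqrt3-6}=0.9634\ldots.$$

**Theorem 2.3.** *Let $d=3$, and assume (2.1) and (2.2). There is an absolute constant $C$ such that the following statements hold for all integers $n\ge1$ and $0\le t\le s+\kappa_1\sqrt s-C$.*

1. *Lebesgue almost every element of $\mathcal P_t$ belongs to $N_n$.*
2. *$E_n^{\rm free}\le R\lambda_{t+1}$.*
3. *For every Borel probability measure $\rho$ on $\mathcal H_K^R$ and every $\delta>0$, there is a continuous method $A$ with*
$$\rho\{f:\|f-Af\|_*<2R\lambda_{t+1}\}\ge1-\delta.$$

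For $d=3$ we have $q(n)=s+O(1)$. The three theorems therefore give the following separation.

**Corollary 2.4.** *Let $d=3$, and let the spaces (2.1) have $\lambda_k=e^{-ak}$ with $a>0$. Then, with constants depending only on $a$,*
$$E_n^{\rm fix}\asymp Re^{-as},\qquad E_n^{\rm cont}\asymp Re^{-a(s+\kappa_0\sqrt s)},\qquad E_n^{\rm free}\lesssim Re^{-a(s+\kappa_1\sqrt s)}.$$

In this example, adapting the directions continuously improves the error by a factor $\exp(cn^{1/4})$. Giving up continuity improves it by at least another factor of this form. By part 3 of Theorem 2.3, the sharp lower bound for continuous methods has no high probability version here, under any probability measure on the ball.

## 3. Comparisons and related work

Lin [10, Theorem 2.1] states that $dist(f,N_n,\mathcal H^*)$ is comparable to $\lambda_{c'n^{1/(d-1)}}$ with high probability, where $c'$ depends only on $d$. In three variables, the best constant supplied by fixed directions is $c'=\sqrt2$. Corollary 2.4 improves the resulting upper bound by an unbounded factor. For exponential decay and large $n$, the lower bound with this $c'$ therefore holds for no function in the ball. The corollary also shows that the optimal continuous error is not comparable to $\lambda_{c'\sqrt n}$ for any $c'$.

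The estimates in [11, 12], and their extension in [8] to other norms and to multivariate ridge functions, concern Sobolev classes. They do not detect changes of lower order in the degree.

Continuous selection of parameters was studied by DeVore, Howard and Micchelli [7]. Their topological lower bound counts the parameters, of which $N_n$ has infinitely many. The proof of (2.3) is a standard fixed point argument in the same spirit, with the inclusion $\mathcal P_t\subset N_n$ replacing that count. Kainen, Kůrková and Vogt [9] showed that best approximation by shallow nets generally cannot be chosen continuously. Yarotsky [16] separated the rates of continuous and discontinuous weight selection for deep ReLU nets. Corollary 2.4 gives a separation for shallow nets with arbitrary profiles.

The problem of finding $r_d(t)$ was studied by Schinzel [15] and by Białynicki-Birula and Schinzel [2]; see [14] for background. The upper bound of [2] is $\binom{t+d-2}{d-1}$. Together with the classical parameter count, of which (2.4) is a form, it gives
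$$\tfrac12t^2-\sqrt2\,t^{3/2}-O(t)\le r_3(t)\le\tfrac12t(t+1).$$
We know of no earlier improvement of either coefficient of $t^{3/2}$. Theorem 2.2 shows that the true coefficient lies strictly between them. For a single complex ternary form of degree $t$, De Paris [6] proved that the maximal Waring rank is asymptotic to $t^2/4$. Our problem requires common real directions for forms of all degrees up to $t$.

Two ideas in the proof of Theorem 2.2 come from work on ranks. The lower bound adapts the Hilbert function argument of Carlini, Catalisano and Geramita [5] to several degrees. Forms that are linear in one variable were used in this way by Buczyński and Teitler [4]. The upper bound uses the principle that a map whose image is a cone is onto if it is a submersion at one of its zeros. This principle is used by Buczyński and Michałek [3, Lemma 2.1] and in [1].

Our contribution to the method is a configuration that carries a separate relation for each of the high degrees. Its size matches the lower bound up to two degrees, and omitting some of the relations gives Theorem 2.3.

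## 4. Construction of the directions

In this section $d=3$, so that $m_k=\binom{k+2}{2}$. Write $x=(x_0,x_1,x_2)$, and let $\mathcal F_k$ be the space of homogeneous polynomials of degree $k$. For $y\in\mathbf R^2$, put
$$\ell_y(x):=x_0+y_1x_1+y_2x_2.$$
Let $\mathcal Q_k$ be the space of polynomials of degree at most $k$ in $y$. By the multinomial theorem, the formula
$$F(y)=L(\ell_y^k)\tag{4.1}$$
defines a bijection between the linear functionals $L$ on $\mathcal F_k$ and the polynomials $F\in\mathcal Q_k$.

**Proposition 4.1.** *Let $j,p\ge0$ and $j<k_1<\dots<k_p$ be integers, and put $e_a:=k_a-j$. Suppose that*
$$\sum_{a=1}^pe_a\le j+3,\qquad n\ge m_j+\sum_{a=1}^pm_{e_a}.\tag{4.2}$$
*Let $\mathcal K:=\{0,\dots,j\}\cup\{k_1,\dots,k_p\}$. Then the polynomial map*
$$\Psi:(\mathbf R^2)^n\times\mathbf R^{n\times\mathcal K}\to\bigoplus_{k\in\mathcal K}\mathcal F_k,\qquad \Psi(\mathbf y,\mathbf c):=\Big(\sum_{i=1}^nc_{i,k}\,\ell_{y^{(i)}}^k\Big)_{k\in\mathcal K},$$
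*has a zero at which its differential is surjective.*

**Proof.** *Step 1: the points.* For $1\le a\le p$, define
$$\mu_a:=e_1+\dots+e_a-1,\qquad \nu_a:=j+2-(e_1+\dots+e_{a-1}),$$
and put $\mu_0=\nu_{p+1}=-1$. Then
$$\mu_a+\nu_a=k_a+1,\qquad \mu_a-\mu_{a-1}\ge e_a,\qquad \nu_a-\nu_{a+1}\ge e_a.\tag{4.3}$$
For $a=p$, the last inequality is the first condition in (4.2). Let
$$B_a:=\{0,\dots,\mu_a\}\times\{0,\dots,\nu_a\},\qquad \Lambda:=\{(i,l)\in\mathbf N_0^2:i+l\le j\}\cup\bigcup_{a=1}^pB_a.$$
If $(i,l)\in B_a$ and $i+l>j$, then $(\mu_a-i)+(\nu_a-l)\le e_a$. There are at most $m_{e_a}$ such points, so $|\Lambda|\le n$.

Take the points of $\Lambda$ as the first $y^{(i)}$. Place any remaining points arbitrarily, with zero coefficients.

*Step 2: the coefficients.* At $\gamma=(i,l)\in\Lambda$, put $c_{\gamma,k}=0$ for $k\le j$, and
$$c_{\gamma,k_a}:=(-1)^{i+l}\binom{\mu_a}{i}\binom{\nu_a}{l}.$$
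This coefficient is nonzero exactly on $B_a$. It defines a mixed finite difference of order $\mu_a+\nu_a=k_a+1$, which annihilates $\mathcal Q_{k_a}$. By (4.1), $\Psi(\mathbf y,\mathbf c)=0$.

*Step 3: the dual equations.* Take a functional that annihilates the image of the differential. By (4.1), it corresponds to polynomials $F_k\in\mathcal Q_k$, $k\in\mathcal K$. Varying the coefficients and then the points gives
$$F_k(\gamma)=0,\qquad \sum_{a=1}^pc_{\gamma,k_a}\nabla F_{k_a}(\gamma)=0\qquad(\gamma\in\Lambda,\ k\in\mathcal K).\tag{4.4}$$
We must show that every $F_k$ is zero.

Let $\omega_u(z):=z(z-1)\cdots(z-u+1)$, with $\omega_0=1$. Expand $F_k$ in the basis $\omega_u(y_1)\omega_v(y_2)$, $u+v\le k$. The set $\Lambda$ is closed under decreasing either coordinate within $\mathbf N_0^2$. Hence only indices $(u,v)\notin\Lambda$ occur in the expansion. Otherwise $F_k$ would be nonzero at a coordinatewise minimal index in $\Lambda$ that occurs. In particular, $F_k=0$ for $k\le j$.

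An index $(u,v)$ occurring in $F_{k_a}$ lies outside $B_a$ and satisfies $u+v<\mu_a+\nu_a$. Thus exactly one of $u>\mu_a$ and $v>\nu_a$ holds. Call the term a *right term* in the first case and an *upper term* in the second. The $y_1$-derivative of an upper term of $F_{k_a}$ vanishes on $B_a$, because $\omega_v(l)=0$ for $0\le l<v$.

*Step 4: there are no right terms.* Suppose that there are some. Let $v$ be the smallest second index among the right terms of all the $F_{k_a}$. The set $J:=\{a:\nu_a\ge v\}$ is then nonempty. Let $w$ be the length of row $v$ of $\Lambda$, so that $(i,v)\in\Lambda$ exactly for $0\le i<w$. Since $(w,v)\notin\Lambda$, we have $w+v\ge j+1$.

For $a\in J$, the terms of $F_{k_a}$ with second index $v$ are right terms with $u\ge w$. Their sum has the form
$$\omega_w(y_1)\,g_a(y_1)\,\omega_v(y_2),\qquad \deg g_a\le k_a-w-v\le e_a-1.$$
By the choice of $v$, some $g_a$ is nonzero.

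Consider the first component of the gradient equation in (4.4) at $(i,v)$, where $0\le i<w$. Upper terms contribute nothing. Right terms with second index greater than $v$ also contribute nothing, and none has a smaller second index. Since $\omega_w(i)=0$, $\omega_w'(i)\ne0$ and $\omega_v(v)\ne0$, the equation reduces to
$$\sum_{a\in J}\binom{\mu_a}{i}\binom{\nu_a}{v}g_a(i)=0\qquad(0\le i<w).\tag{4.5}$$

Let $a$ be the largest element of $J$ with $g_a\ne0$. We have $\mu_a<w$, because $(\mu_a,v)\in B_a$. For $\mu_{a-1}<i\le\mu_a$, all summands in (4.5) with index smaller than $a$ vanish, so $g_a(i)=0$. By (4.3), this gives at least $e_a$ zeros of a nonzero polynomial of degree at most $e_a-1$, a contradiction.

*Step 5: there are no upper terms.* Exchange the two coordinates and reverse the order of the boxes. This preserves (4.3) and turns upper terms into right terms. Step 4 did not use the ordering of the $k_a$, so it applies again. All the $F_k$ are therefore zero. ∎

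## 5. Proofs

We begin with a classical property of the ball; see [13].

**Lemma 5.1.** *Let $U_k$ be the orthogonal polynomials for the weight $(1-z^2)^{(d-1)/2}$ on $[-1,1]$. For $\phi\in L^2([-1,1])$ and $\xi\in\mathbf S^{d-1}$, the component of $\phi(\xi\cdot x)$ in $V_k$ is a multiple of $U_k(\xi\cdot x)$. In particular, $\Pi_tN_n\subset N_n$, and every element of $N_n\cap\mathcal P_t$ has a representation with polynomial profiles of degree at most $t$.*

**Proof.** Take $\xi$ as a coordinate vector and integrate monomials. This shows that the integral of $P\in\mathcal P_t$ over $\mathbf B^d\cap\{\xi\cdot x=z\}$ equals $(1-z^2)^{(d-1)/2}$ times a polynomial of degree at most $t$. Let $\phi_t$ be the weighted orthogonal projection of $\phi$ onto the span of $U_0,\dots,U_t$. Then $(\phi-\phi_t)(\xi\cdot x)$ is orthogonal to $\mathcal P_t$. Hence $\Pi_t$ sends $\phi(\xi\cdot x)$ to $\phi_t(\xi\cdot x)$, and the assertions follow. ∎

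We shall also use two elementary facts. The $q$-th powers of linear forms span the forms of degree $q$, so $m_q$ suitable directions suffice to span them. Differentiation shows that the powers in those directions then span the forms of every lower degree.

**Proof of Theorem 2.1.** By (2.2), every $f\in\mathcal H_K^R$ satisfies
$$\|f-\Pi_tf\|_*^2=\sum_{k>t}\lambda_k^2\frac{\|f_k\|_{L^2}^2}{\beta_k}\le R^2\lambda_{t+1}^2.\tag{5.1}$$
The methods $\Pi_{q(n)}$ and $\Pi_{t(n)}$ therefore give the upper bounds in (2.3).

Write $q=q(n)$ and fix any $n$ directions. Since $m_{q+1}>n$, some $f\in V_{q+1}$ with $\|f\|_K=R$ is orthogonal to all the $U_{q+1}(\xi_i\cdot x)$. By Lemma 5.1, its distance from the ridge sums in these directions is $\|f\|_*=R\lambda_{q+1}$. This proves the first identity.

We next prove (2.4), which also shows that $t(n)$ is finite. Its left side follows from $\mathcal P_q\subset N_n$. Suppose that $t>q$ and that $N_n$ contains a subset of $\mathcal P_t$ of positive measure. The homogeneous parts of degrees $q+1,\dots,t$ of a ridge sum depend smoothly on $(d-1)n+(t-q)n$ parameters. Therefore
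$$\sum_{k=q+1}^t(m_k-n)\le(d-1)n.$$
The increments of $m_k$ are nondecreasing, so for $l\ge0$,
$$m_{q+1+l}-n\ge l\,(m_{q+2}-m_{q+1})=\frac{l(d-1)m_{q+1}}{q+2}\ge\frac{l(d-1)n}{q+2}.$$
It follows that $\binom{t-q}{2}\le q+2$, which gives the right side of (2.4).

Finally, let $t=t(n)+1$ and
$$D:=\{f\in\mathcal P_t:\|f\|_*\le R\lambda_t\}.$$
By (2.2), $D\subset\mathcal H_K^R$. Suppose that a continuous method $A$ has error $\varepsilon<R\lambda_t$. Take any $h\in\mathcal P_t$ with $\|h\|_*\le R\lambda_t-\varepsilon$. The projection $\Pi_t$ is orthogonal in $\mathcal H^*$, so the continuous map
$$f\mapsto h+\Pi_t(f-Af)$$
sends $D$ into itself. By Brouwer's theorem it has a fixed point $f$. Then $h=\Pi_tAf\in N_n$.

Thus $N_n$ contains a neighborhood of zero in $\mathcal P_t$. Being a cone, it contains $\mathcal P_t$, contrary to the definition of $t(n)$. This proves the second identity. ∎

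For the lower bound in Theorem 2.2, we need a polynomial in two variables with many independent derivatives. Let $b=b_0+\dots+b_{t-1}$, where $b_k$ is a form of degree $k$ in $x_1,x_2$. Let $D_i(b)$ be the span of all partial derivatives of order $k-i$ of the forms $b_k$, for $i\le k\le t-1$. It consists of forms of degree $i$.

**Lemma 5.2.** *For every $t\ge1$, one can choose $b$ so that*
$$\dim D_i(b)\ge\min\Big\{i+1,\binom{t-i+1}{2}\Big\}\qquad(0\le i\le t-1).$$

**Proof.** For fixed $i$, the inequality says that some minor, which is a polynomial in the coefficients of $b$, is nonzero. Finitely many nonzero polynomials are simultaneously nonzero at some point. It therefore suffices to find an example for each $i$ separately.

Put $u_k:=\binom{k-i+2}{2}-1$ for $k\ge i$. The integer intervals $[u_k-(k-i),u_k]$, for $i\le k\le t-1$, partition
$$\Big\{0,\dots,\binom{t-i+1}{2}-1\Big\}.$$
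Take $b_k=x_1^{u_k}x_2^{k-u_k}$ if $k\ge i$ and $u_k\le k$, and take $b_k=0$ otherwise.

Suppose that $w\le i$ lies in the interval with index $k$. Then $u_k-(k-i)\le w\le u_k$. Hence $u_k\le k$, and $x_1^wx_2^{i-w}$ divides $b_k$. This monomial is thus a multiple of a derivative of $b_k$ of order $k-i$. The number of these monomials is the required minimum. ∎

**Proof of Theorem 2.2.** *Lower bound.* Take $b$ from Lemma 5.2 and put $f:=x_0b\in\mathcal P_t$. Suppose that $f\in N_n$, with directions $\xi_1,\dots,\xi_n$. By Lemma 5.1 we may take the profiles to be polynomials. Let $\xi_{l,0}$ denote the first coordinate of $\xi_l$, and define
$$W_i:=\operatorname{span}\{(\xi_l\cdot x)^i:\xi_{l,0}\ne0\},\qquad W_{-1}:=\{0\}.$$
Differentiate the representation of $f$ with respect to $x_0$ and compare homogeneous parts. This gives $b_k\in W_k$. Every partial derivative maps $W_k$ into $W_{k-1}$, so $D_i(b)\subset W_i$.

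The map $\partial/\partial x_0:W_i\to W_{i-1}$ is surjective, because only directions with $\xi_{l,0}\ne0$ are used. Its kernel contains $D_i(b)$. Hence
$$n\ge\dim W_{t-1}=\sum_{i=0}^{t-1}(\dim W_i-\dim W_{i-1})\ge\sum_{i=0}^{t-1}\dim D_i(b)\ge\Phi(t).$$

*Upper bound.* Let $j$ be the largest integer in $[0,t+1]$ with $j+1\le\binom{t-j+3}{2}$. This inequality holds at $0$ and fails at $t+1$, so $0\le j\le t$. Take $p=t-j$ and $k_a=j+a$ in Proposition 4.1. By the maximality of $j$,
$$\sum_{a=1}^pe_a=\binom{t-j+1}{2}\le\binom{t-j+2}{2}<j+2.$$
Splitting the sum that defines $\Phi(t+2)$ at $j$ gives
$$\Phi(t+2)=m_j+\sum_{e=0}^pm_e.$$
Thus (4.2) holds for every $n\ge\Phi(t+2)-1$. The target space of $\Psi$ is $\bigoplus_{k\le t}\mathcal F_k=\mathcal P_t$.

By the implicit function theorem, $\Psi$ has a real analytic right inverse $P\mapsto(\mathbf y(P),\mathbf c(P))$ near zero. Since $\Psi$ is linear in $\mathbf c$,
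$$P=\Psi\big(\mathbf y(\varepsilon P),\ \varepsilon^{-1}\mathbf c(\varepsilon P)\big)\tag{5.2}$$
for every $P\in\mathcal P_t$ and all sufficiently small $\varepsilon>0$. After normalizing the vectors $(1,y^{(i)})$, this is a sum of $n$ ridge functions. We have proved (2.5).

*Consequences.* The function $\Phi$ is increasing, so (2.5) gives $T-2\le t(n)\le T$. Then (2.7) follows from Theorem 2.1. The set $\Pi_{T-2}\mathcal H_K^R$ is bounded, so one $\varepsilon$ in (5.2) works for all of it. This gives the analytic dependence of the directions and coefficients.

For the asymptotics, substitute $u=t-i$ in the definition of $\Phi$:
$$\Phi(t)=\frac{t(t+1)}2-\sum_{u=1}^t\Big(t+1-u-\frac{u(u+1)}2\Big)_+.$$
Replacing the summands by $(t-u^2/2)_+$ changes $O(\sqrt t)$ terms by $O(\sqrt t)$ each. The sum is therefore
$$\int_0^{\sqrt{2t}}\Big(t-\frac{u^2}2\Big)\,du+O(t)=\kappa_0t^{3/2}+O(t).$$
This proves the first formula in (2.6). From $\Phi(T)\le n<\Phi(T+1)$ we get $s^2=T^2-2\kappa_0T^{3/2}+O(T)$. Hence $s=T-\kappa_0\sqrt T+O(1)$, which gives the second formula. ∎

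**Proof of Theorem 2.3.** Write $q=q(n)$, so that $s-3<q<s$. For $t\le q$ we have $\mathcal P_t\subset N_n$. For larger $t$, we apply Proposition 4.1 with relations only in the degrees above $q$.

*Choice of parameters.* Put $\kappa=\kappa_1$ and $\eta=1/\kappa-\kappa/2=0.556\ldots$. Since $\kappa^4+12\kappa^2=12$,
$$\kappa\eta+\frac{\kappa^2}{2}=1,\qquad \frac{(\eta+\kappa)^3-\eta^3}{6}=\frac1{2\kappa}+\frac{\kappa^3}{24}=\eta.\tag{5.3}$$
For large $q$, set
$$h:=\lfloor\eta\sqrt q\rfloor,\qquad j:=q-h,\qquad p_0:=\lfloor\kappa\sqrt q\rfloor.$$
The degrees $k_a=q+a$ have $e_a=h+a$. By (5.3),
$$\sum_{a=1}^{p_0}e_a=q+O(\sqrt q)=j+3+O(\sqrt q),$$
$$\sum_{a=1}^{p_0}m_{e_a}=\eta q^{3/2}+O(q)=m_q-m_j+O(q).$$
Deleting the last $M$ terms decreases these sums by at least $Mh$ and $Mh^2/2$, respectively. Also $h\ge\sqrt q/2$ for large $q$, and $m_q\le n$. Hence there is an absolute integer $M$ such that (4.2) holds for all large $q$ and all $1\le p\le p_0-M$.

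With a suitable $C$, this covers $p=t-q$ for every $t>q$ in the stated range. Increasing $C$ makes the range empty for the finitely many remaining $n$.

*Part 1.* Let $\Psi'$ be $\Psi$ followed by the projection onto $\bigoplus_{k=q+1}^t\mathcal F_k$. It is a submersion at one of its zeros.

Let $X$ be the set of parameters for which the $n$ powers $\ell_{y^{(i)}}^q$ fail to span $\mathcal F_q$. By (4.1) and $n\ge m_q$, some choice of the points does span. Thus $X$ lies in the zero set of a nonzero polynomial and has measure zero.

In suitable smooth local coordinates, $\Psi'$ is a coordinate projection. By Fubini's theorem, almost every point in a neighborhood of zero has a preimage outside $X$. Scaling $\mathbf c$ extends this to almost every point of $\bigoplus_{k=q+1}^t\mathcal F_k$.

The directions of such a preimage span the forms of every degree at most $q$. The lower homogeneous parts of a polynomial can therefore be represented in the same directions. This proves part 1.

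*Part 2.* By part 1, $N_n\cap\mathcal P_t$ is dense in $\mathcal P_t$. Now apply (5.1).

*Part 3.* By the same argument, the relatively open sets
$$O_g:=\{f\in\mathcal H_K^R:\|f-g\|_*<2R\lambda_{t+1}\},\qquad g\in N_n\cap\mathcal P_t,$$
cover $\mathcal H_K^R$. This is a complete separable metric space, so there is a countable subcover and $\rho$ is inner regular. Hence there are disjoint compact sets $Z_1,\dots,Z_L$, of total measure at least $1-\delta$, with each $Z_l$ contained in some $O_{g_l}$.

Choose continuous functions $\theta_l$ with pairwise disjoint supports and $\theta_l=1$ on $Z_l$. Define
$$Af:=\sum_{l=1}^L\theta_l(f)\,g_l.$$
At most one summand is nonzero, so $Af\in N_n$. The map $A$ is continuous and has the required error on $Z_1\cup\dots\cup Z_L$. ∎

The proof of (2.4) applies whenever $N_n$ contains a subset of $\mathcal P_t$ of positive measure. The supremum of the admissible constants in part 1 of Theorem 2.3 therefore lies between $\kappa_1$ and $\sqrt2$. Its value is left open.
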